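\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat\theta}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{The Horizon of Propagation of Chaos in Contextual Flow Maps}
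\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A transformer trained on contexts of $n$ tokens is known to follow its infinite-context idealization for $O(1/\eta)$ gradient steps of size $\eta$, or indefinitely under a large ridge penalty. We determine what happens without a penalty when the infinite-context model fits its data. The two training runs agree for $o(n/\eta)$ steps, and for generic overparametrized transformers they separate after order $n/\eta$ steps. On that scale the finite-context model moves along the set of infinite-context minimizers, by the gradient flow of the \emph{variance of the measure adjoint}. We prove this at nondegenerate minimizers with no relation between $\eta$ and $n$, and in a stratified form at arbitrary singular minimizers. For a continuum of tasks, the flow regresses the adjoint onto the efficient influence function, and it takes multi-head attention to the Cram\'er--Rao bound on topic models. For finitely many tasks, it is the first of a hierarchy of flows at training times $n,n^2,n^3,\dots$, the $j$-th of which removes the $j$-th derivative of the model at every training context.
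\end{abstract}

\maketitle

\section{Introduction}

An unmasked transformer updates a token using a context that it sees only through an empirical measure \cite{SABP,FHP}. Chen, Lin, Liu and Rigollet \cite{CLLR} describe a deep network of this kind as a \emph{contextual flow map} (CFM). It sends a token $x_0\in\RR^d$ and a measure $\mu_0$ to the endpoint $f(\theta;x_0,\mu_0)=x_1$ of
\begin{equation}\label{eq:cfm}
\dot x_s=\cV(x_s,\mu_s;\theta(s)),\qquad
\partial_s\mu_s+\nabla\cdot\bigl(\mu_s\cV(\cdot,\mu_s;\theta(s))\bigr)=0,\qquad s\in[0,1].
\end{equation}
For a transformer, with $d\times d$ matrices $Q_h,K_h,V_h$ in each head,
\begin{equation}\label{eq:tf}
\cV(x,\mu;\theta)=\sum_hV_h\Att(K_h^\top Q_hx,\mu)+W_1\,\mathrm{GELU}(W_2x+b),\qquad
\Att(q,\mu)=\frac{\int e^{\langle q,z\rangle}z\dd\mu(z)}{\int e^{\langle q,z\rangle}\dd\mu(z)} .
\end{equation}
We take the parameter path to be constant on each of $J$ equal intervals, the layers, so that $\theta\in\RR^p$. The flow may also be replaced by its Euler scheme, which is a residual network of depth $J$.

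A context of $n$ tokens sampled from $\mu$ gives the network an empirical measure $\widehat\mu$ in place of $\mu$. The backward propagation of chaos theorem of \cite{CLLR} compares online gradient descent (OGD) on such contexts with OGD on the populations themselves. The two runs stay close for $k\lesssim1/\eta$ steps, and for all $k$ if a ridge penalty makes every step a contraction. Without the penalty, Gr\"onwall's inequality gives nothing beyond $\eta k\asymp\log n$. Neither regime describes a network trained to convergence with little weight decay. This leaves the following question.
\begin{quote}
\emph{For how long does finite-context training follow infinite-context training, and what does it do afterwards?}
\end{quote}
We show that the horizon is $\eta k\asymp n$. The infinite-context loss asks only that $f(\theta;x,\widehat\mu)$ be a consistent estimator of the label, and many parameters achieve this. The finite-context loss also sees the variance of the estimator, at order $1/n$. Given a time of order $n$, this term moves the model by a macroscopic amount. The finite-context run then learns something that the infinite-context run cannot: how to use its tokens efficiently.

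\para{Related work.}
Convergence of attention in the number of tokens is studied in \cite{BB,BLPV}. For one layer, Boursier and Boyer \cite{BB} also compare the final risks of the two training runs, and they point out that their argument does not control the iterates as time grows at fixed context length. Convergence of training for deep mean-field transformers is studied in \cite{BHFP}. A finite prompt is known to act as a regularizer in linear attention \cite{ZFB}. The general principle that input noise penalizes derivatives is classical \cite{Bis}; see \cite{WFWL} for subsampled documents.

The reduction of a perturbed gradient method to a flow on a manifold of minimizers goes back to Katzenberger \cite{Kat}. It has been developed for label noise \cite{LWA}, general injected noise \cite{SSP} and small weight decay \cite{BPD}. Theorem~\ref{thm:flow}(i) is a result of this type, and we claim no novelty for that mechanism. Those works treat one slow scale on a nondegenerate manifold. We also treat singular sets of minimizers, using stratification ideas from \cite{BDLS,DDKL}, and any number of nested scales. Our expansion of the risk uses the Hoeffding decomposition \cite{ES} and is related to the weak expansions of \cite{CST}. The use of Sard's theorem for interpolating networks is from \cite{Coo}.

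\para{Our contributions.}
All results are for OGD without a ridge penalty.
\begin{itemize}
\item[\textbf{(C1)}] \emph{The exact horizon.} At a step size independent of $n$, the two runs differ by at most $C(\sqrt{\eta\log n/n}+\eta k/n)$ (Theorem~\ref{thm:horizon}). For overparametrized transformers of any depth, with all weights trained, the second term is attained for almost all labels and almost every initialization from which training interpolates (Theorem~\ref{thm:sharp}).
\item[\textbf{(C2)}] \emph{The dynamics beyond the horizon.} At times of order $n$, OGD follows the gradient flow of the variance of the measure adjoint on the set of minimizers. For small steps this needs no nondegeneracy assumption (Theorem~\ref{thm:flow}).
\item[\textbf{(C3)}] \emph{Statistical efficiency.} For a continuum of tasks, this flow fits the efficient influence function, although the likelihood is never supplied (Theorem~\ref{thm:eff}).
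\item[\textbf{(C4)}] \emph{A hierarchy of time scales.} For finitely many tasks, we identify the limiting dynamics at each time scale $n^j$. Infinite-context training is the stage $j=0$ (Theorem~\ref{thm:hier}).
\end{itemize}

\para{Assumptions.}
Assumption~\ref{ass:reg} is a smoothness condition that \eqref{eq:tf} always satisfies. Assumption~\ref{ass:fit} is the substantive one: infinite-context gradient flow reaches zero loss. Assumption~\ref{ass:fin} describes a finite corpus and is used only where stated. All three are given in Section~\ref{sec:ass}. Unlike those of \cite{CLLR}, our constants may depend on the network, the task distribution and the initialization.

\para{Notation.}
The letters $c,C$ denote positive constants independent of $n,\eta,k$. We put $\eps=1/n$. The symbols $D$ and $\nabla$ refer to $\theta$, and $\EE_k$ is expectation given the first $k$ steps. Limits of random quantities are in probability. They are taken along arbitrary sequences with $n\to\infty$ and $\eta\to0$, unless a further condition is stated.

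\section{Main results}\label{sec:main}

\para{Loss functional.}
A task is a random triple $(x,\mu,y)$. Given the task, $\widehat\mu$ is the empirical measure of $n$ independent tokens from $\mu$. Set
\[
\rho=f(\theta;x,\mu)-y,\qquad \widehat\rho=f(\theta;x,\widehat\mu)-y,\qquad
\cL=\tfrac12\EE|\rho|^2,\qquad \cL_n=\tfrac12\EE|\widehat\rho|^2 .
\]
Let $\cM=\{\cL=0\}$. A point $\theta\in\cM$ is \emph{regular} if $\cM$ is a smooth submanifold near $\theta$ and $\ker\nabla^2\cL(\theta)=T_\theta\cM$.

\para{Online gradient descent.}
At each step we draw an independent task and a fresh context. With $g=D\rho^\top\rho$ and $\widehat g=D\widehat\rho^\top\widehat\rho$, the two runs are
\begin{equation}\label{eq:ogd}
\theta_{k+1}=\theta_k-\eta\,g_k(\theta_k),\qquad
\hth_{k+1}=\hth_k-\eta\,\widehat g_k(\hth_k),\qquad \hth_0=\theta_0 .
\end{equation}
They share the same tasks. We write $\theta_*\in\cM$ for the limit of the gradient flow of $\cL$ from $\theta_0$.

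\para{Influence functions.}
Let $f_j(z_1,\dots,z_j)$ be the $j$-th functional derivative of $f$ in $\mu$. For $j\ge1$ define
\begin{equation}\label{eq:R}
\varphi_j(z_1,\dots,z_j)=\int f_j\dd\bigotimes_{i=1}^j(\delta_{z_i}-\mu),\qquad
\cR_j(\theta)=\frac1{2\,j!}\,\EE\int|\varphi_j|^2\dd\mu^{\otimes j}.
\end{equation}
Put $\Phi_0=\rho$, $\Phi_j=\varphi_j/\sqrt{j!}$ and $\cR_0=\cL$. Then $\cR_j=\frac12\|\Phi_j\|^2$, where the norm is that of $L^2$ over tasks and tokens. For a linear terminal loss $\langle u,x_1\rangle$, the measure adjoint of \cite{CLLR} at depth zero is $\langle u,\varphi_1\rangle$ up to a constant. Thus $2\cR_1$ is the variance of that adjoint under the context, summed over output coordinates and averaged over tasks.

\subsection{Propagation of chaos up to the horizon}

\begin{theorem}[Backward propagation of chaos without a penalty]\label{thm:horizon}
Let Assumptions~\ref{ass:reg} and~\ref{ass:fit} hold, with $\theta_*$ regular. For each $\delta\in(0,1)$ there is $C$ such that, if $\eta\le1/C$, $n\ge C$ and $k\le n/(C\eta)$, then with probability at least $1-\delta$,
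\begin{equation}\label{eq:horizon}
|\theta_k-\hth_k|\le C\Bigl(\sqrt{\frac{\eta\log n}{n}}+\frac{\eta k}{n}\Bigr).
\end{equation}
\end{theorem}

Up to a logarithm, the parametric rate therefore lasts until $\eta k\asymp\sqrt n$. The deviation vanishes as long as $\eta k=o(n)$.

\subsection{Online gradient descent beyond the horizon}

At a regular point let $P(\theta)$ be the orthogonal projector onto $T_\theta\cM$. Given a partition of $\cM$, or of a part of it, into smooth manifolds, define $P(\theta)$ at the other points by using the piece that contains $\theta$. The \emph{variance flow} is
\begin{equation}\label{eq:flow}
\vartheta(0)=\theta_*,\qquad \vartheta(\tau)\in\cM,\qquad
\dot\vartheta=-P(\vartheta)\nabla\cR_1(\vartheta)\quad\text{for almost every }\tau,
\end{equation}
where $\vartheta$ is absolutely continuous. Every solution satisfies $\frac{\mathrm d}{\mathrm d\tau}\cR_1(\vartheta)=-|\dot\vartheta|^2$, and hence
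\begin{equation}\label{eq:holder}
|\vartheta(\tau)-\vartheta(\tau')|^2\le|\tau-\tau'|\,\cR_1(\theta_*).
\end{equation}

\begin{theorem}[Convergence to the variance flow]\label{thm:flow}
Let Assumptions~\ref{ass:reg} and~\ref{ass:fit} hold. Fix $0<\tau_0<T$ and put $\widehat\Theta(\tau)=\hth_{\lfloor\tau n/\eta\rfloor}$.
\begin{enumerate}
\item[(i)] \emph{Regular minimizers.} Suppose \eqref{eq:flow} has a solution $\vartheta$ on $[0,T]$ consisting of regular points. Then $\widehat\Theta\to\vartheta$ uniformly on $[\tau_0,T]$, and $n\cL_n(\widehat\Theta(\tau))\to\cR_1(\vartheta(\tau))$ for each $\tau\in(0,T]$.
\item[(ii)] \emph{Arbitrary minimizers.} Suppose instead that $\eta\le1/n$. Let $\mathbb B$ be the closed ball of radius $2+\sqrt{T\cR_1(\theta_*)}$ about $\theta_*$. There is a finite partition of $\cM\cap\mathbb B$ into smooth manifolds such that the uniform distance on $[\tau_0,T]$ from $\widehat\Theta$ to the set of solutions of \eqref{eq:flow} tends to zero.
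\end{enumerate}
In both cases $\theta_{\lfloor\tau n/\eta\rfloor}\to\theta_*$ uniformly on $[\tau_0,T]$, and $\max_{k\le K}|\theta_k-\hth_k|\to0$ whenever $\eta K=o(n)$.
\end{theorem}

Part (ii) covers every transformer \eqref{eq:tf} and every bounded task distribution for which Assumption~\ref{ass:fit} holds. We do not claim uniqueness of \eqref{eq:flow} at singular points. On a finite corpus, the next theorem shows that case (i) is typical and that the flow does move.

\begin{theorem}[The horizon is exact]\label{thm:sharp}
Let Assumption~\ref{ass:fin} hold, with $N$ tasks and vocabulary $\Sigma$. Consider a transformer \eqref{eq:tf} of any depth with at least $N|\Sigma|$ heads in total. For Lebesgue almost all labels, every point of $\cM$ is regular, and the following holds for almost every $\theta_0$ satisfying Assumption~\ref{ass:fit}. The variance flow is global, $\dot\vartheta(0)\ne0$, and for every $\tau>0$ and $k=\lfloor\tau n/\eta\rfloor$,
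\[
|\theta_k-\hth_k|\to|\vartheta(\tau)-\theta_*|>0,\qquad
\cR_1(\theta_k)-\cR_1(\hth_k)\to\int_0^\tau|\dot\vartheta|^2>0 .
\]
Assumption~\ref{ass:fit} holds on a nonempty open set of labels and initializations.
\end{theorem}

No relation between $\eta$ and $n$ is imposed, so the gap persists at a small fixed step size as $n\to\infty$. Also, $\cR_1(\theta)$ depends only on the map $f(\theta;\cdot,\cdot)$. The two runs therefore learn different functions, and no reparametrization removes the gap.

\subsection{What is learned beyond the horizon}

Consider first a continuum of tasks $(x,\mu_t,\psi(t))$. Here $x$ is fixed, and $t$ is drawn from a law with full support in an open subset of a Euclidean space. The measures $\mu_t$ are strictly positive on a finite vocabulary, and $\mu_t$ and $\psi(t)$ are $C^1$ in $t$. Suppose that the score $S_t=\nabla_t\log\mu_t$ has invertible covariance $I_t$. The efficient influence function and the averaged Cram\'er--Rao bound \cite{vdV} are
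\[
\varphi^{\rm eff}=\psi'(t)I_t^{-1}S_t,\qquad
\mathsf{CR}=\EE\operatorname{tr}\bigl(\psi'(t)I_t^{-1}\psi'(t)^\top\bigr).
\]
In a \emph{topic model}, the tokens are the basis vectors of $\RR^d$ and $\mu_t=\sum_{i=1}^mt_i\nu_i$, where the $\nu_i$ are linearly independent, strictly positive probability vectors. The weights $t$ range over the open simplex, and the label is the next-token law $\psi(t)=\mu_t$.

\begin{theorem}[Statistical efficiency]\label{thm:eff}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:reg}, every $\theta\in\cM$ satisfies
\[
2\cR_1(\theta)=\mathsf{CR}+\EE\int|\varphi_1-\varphi^{\rm eff}|^2\dd\mu_t .
\]
Thus \eqref{eq:flow} is the gradient flow on $\cM$ of the least-squares fit of $\varphi_1$ to $\varphi^{\rm eff}$.
\item[(ii)] On a topic model, train the value matrices of $f=\sum_{h=0}^HV_h\Att(q_h,\mu)$, where $q_0=0$ and $q_1,q_2,\dots$ are fixed independent standard Gaussian vectors. From every initialization, Theorem~\ref{thm:flow}(i) applies for all $T$. For almost every choice of the $q_h$,
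\[
\lim_{H\to\infty}\ \lim_{\tau\to\infty}\ \lim_{n\to\infty,\,\eta\to0}\ 2n\,\cL_n\bigl(\hth_{\lfloor\tau n/\eta\rfloor}\bigr)=\mathsf{CR}.
\]
\end{enumerate}
\end{theorem}

The identity in (i) is the classical projection argument for influence functions. Its role here is to identify the objective that OGD minimizes. The gain can be large. Start (ii) from $V_0=I$ and $V_h=0$ for $h\ge1$. The infinite-context run never moves, and its rescaled error $2n\cL_n$ equals $\EE(1-|\mu_t|^2)$. In contrast $\mathsf{CR}\le(m-1)\max_{i,z}\nu_i(z)$, which is of order $m/d$ for spread-out topics.

With finitely many tasks there is no Cram\'er--Rao obstruction, and the variance flow can reach $\cR_1=0$. Training then continues on a slower scale. In this case each $\Phi_j$ with $j\ge1$ takes values in the finite-dimensional space of symmetric kernels, one per task, that are centered in each variable. Let
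\[
\cM_{-1}=\RR^p,\qquad \cM_j=\{\Phi_0=\dots=\Phi_j=0\}.
\]
Put $\theta^{(-1)}=\theta_0$. Recursively, let $\vartheta_j$ be the gradient flow of $\cR_j$ on $\cM_{j-1}$ started at $\theta^{(j-1)}$, and let $\theta^{(j)}$ be its limit.

\begin{theorem}[Hierarchy of time scales]\label{thm:hier}
Let Assumptions~\ref{ass:reg} and~\ref{ass:fin} hold, and fix $r\ge1$.
\begin{enumerate}
\item[(i)] Suppose that for $1\le j\le r$ the limit $\theta^{(j-1)}$ exists in $\cM_{j-1}$, and that $\vartheta_j$ is global with $(\Phi_0,\dots,\Phi_{j-1})$ a submersion along it. Then for $0\le j\le r$,
\[
\hth_{\lfloor\tau n^j/\eta\rfloor}\to\vartheta_j(\tau),\qquad
n^j\cL_n\bigl(\hth_{\lfloor\tau n^j/\eta\rfloor}\bigr)\to\cR_j(\vartheta_j(\tau)).
\]
On compact subsets of $(0,\infty)$, the first limit is uniform and the second is in $L^1$.
\item[(ii)] Consider a transformer with at least $N\binom{|\Sigma|+r-1}{r}$ heads in total. Let $\theta^\circ$ have all $V_h$ and $W_1$ equal to zero. For almost every choice of its query and key matrices, the hypothesis of (i) holds whenever $\theta_0$ is close to $\theta^\circ$ and each label $y^a$ is close to its token $x^a$. Moreover $\theta^{(r)}$ exists in $\cM_r$, and $\theta^{(0)},\dots,\theta^{(r)}$ are distinct for almost every such $\theta_0$.
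\end{enumerate}
\end{theorem}

After stage $j$, the Taylor polynomial of degree $j$ of the model at each training context, along measures with the same support, is the constant $y^a$. The model thus moves toward a lookup table of its training tasks. This suggests a mechanism for the observed transience of in-context learning and its dependence on task diversity \cite{Sin,Rav}, although we do not claim to account for those experiments.

\section{The expansion of the risk}\label{sec:exp}

The potentials $\cR_j$ come from an expansion of $\cL_n$ as a sum of squares. The usual expansion in powers of $1/n$ has coefficients of both signs, and is not suited to times longer than $n$.

\begin{theorem}[Sum-of-squares expansion]\label{thm:exp}
Let Assumption~\ref{ass:reg} hold and fix $r\ge0$. For $n>r+1$ there are kernels $\Phi_j^n$, symmetric and centered when $j\ge1$, such that
\begin{equation}\label{eq:exp}
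\cL_n=\sum_{j=0}^r\frac{\eps^j}2\|\Phi_j^n\|^2+O(\eps^{r+1}),\qquad \Phi_j^n=\Phi_j+O(\eps).
\end{equation}
Both estimates hold locally uniformly in $\theta$, together with all $\theta$-derivatives. Moreover, conditionally on any task and locally uniformly in $\theta$,
\begin{equation}\label{eq:mom}
|\EE(\widehat g-g)|+\EE|\widehat g-g|^2+\EE|\widehat\rho-\rho|^2+\EE\|D\widehat\rho-D\rho\|^2\le C\eps .
\end{equation}
\end{theorem}

Taking $r=1$ gives
\begin{equation}\label{eq:G}
\cL_n=\cL+\eps G^n,\qquad G^n=\cR_1+\bigl\langle\Phi_0,n(\Phi_0^n-\Phi_0)\bigr\rangle+O(\eps).
\end{equation}
All derivatives of $G^n$ are locally bounded uniformly in $n$, and the middle term vanishes on $\cM$. So every subsequence has a further subsequence along which $G^n\to G$ in $C^\infty_{\rm loc}$, with $G=\cR_1$ on $\cM$. The bias of the forward pass therefore plays no part in \eqref{eq:flow}.

\section{Stability estimates}\label{sec:stab}

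\subsection{Stability near nested manifolds}

At time scale $n^r$, the restoring forces in \eqref{eq:exp} have strengths $1,\eps,\dots,\eps^{r-1}$. For $r\ge2$ the weakest may be far smaller than the step size, so the usual descent inequality for the loss cannot absorb the gradient noise. We use instead a Lyapunov function built from successive projections.

\begin{theorem}[Tracking on nested manifolds]\label{thm:track}
Let $r\ge0$. In an open set $O\subset\RR^p$, let $O=\cM_{-1}^n\supset\cM^n_0\supset\dots\supset\cM^n_{r-1}$ be relatively closed submanifolds converging locally smoothly to submanifolds $\cM_j$. Let
\[
\cJ_n=\sum_{j<r}\eps^jU^n_j+\eps^rG^n,\qquad U^n_j\to U_j,\quad G^n\to G\quad\text{in }C^\infty_{\rm loc}(O).
\]
Suppose that $U^n_j\ge0$ vanishes on $\cM^n_j$, and that at points of $\cM_j$ the Hessian of $U_j$ is positive definite on $T\cM_{j-1}\cap(T\cM_j)^\perp$. Run $u_{k+1}=u_k-\eta\gamma_k$, where, for $u_k$ in compact subsets of $O$,
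\[
\EE_k\gamma_k=\nabla\cJ_n(u_k),\qquad |\gamma_k|\le C,\qquad \EE_k|\gamma_k|^2\le C(\cJ_n(u_k)+s),
\]
and $s\ge0$ satisfies $\eta sn^r\to0$. Let $\vartheta:[0,T]\to\cM_{r-1}$ be a gradient flow of $G$ on $\cM_{r-1}$, and suppose $u_0\to\vartheta(0)$. Then
\[
\max_{\eta\eps^rk\le T}|u_k-\vartheta(\eta\eps^rk)|\to0,\qquad
\sum_{\eta\eps^rk<T}\eta\sum_{j<r}\eps^jU_j^n(u_k)\to0 .
\]
\end{theorem}

The allowance $s$ covers two variants of \eqref{eq:ogd}. With independent, bounded, centered label noise, the convergence of iterates in Theorem~\ref{thm:flow}(i) holds if $\eta n\to0$. With a ridge penalty $\lambda=\kappa/n$, the slow potential is $\cR_1+\frac\kappa2|\theta|^2$ for the finite-context run and $\frac\kappa2|\theta|^2$ for the other. Their initial velocities still differ by $P\nabla\cR_1(\theta_*)$, so a penalty of order $1/n$ does not restore propagation of chaos.

\subsection{Nondegeneracy for transformers}

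Theorems~\ref{thm:sharp} and~\ref{thm:hier}(ii) rest on the fact that attention heads control the derivatives of the model at all training contexts independently.

\begin{proposition}\label{prop:jets}
Let Assumption~\ref{ass:fin} hold, and let the transformer have at least $N\binom{|\Sigma|+r-1}{r}$ heads in total. If all $V_h$ and $W_1$ vanish at $\theta^\circ$, then for almost all query and key matrices, $(\Phi_0,\dots,\Phi_r)$ is a submersion at $\theta^\circ$.
\end{proposition}

\section{Assumptions}\label{sec:ass}

\begin{assumption}[Regularity]\label{ass:reg}
The token $x$, the label $y$ and the support of $\mu$ lie in a fixed closed ball $B$. There are measurable kernels $f_j(\theta;x,\mu)(z_1,\dots,z_j)$, with $f_0=f$, such that for probability measures $\mu,\nu$ on $B$,
\[
\frac{\mathrm d}{\mathrm dt}f_j(\theta;x,\mu+t(\nu-\mu))(\cdot)=\int f_{j+1}(\theta;x,\mu+t(\nu-\mu))(\cdot,z)\dd(\nu-\mu)(z).
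\]
Each $f_j$ is smooth in $\theta$. It and each of its $\theta$-derivatives are bounded, uniformly in the other arguments and locally uniformly in $\theta$. The function $\cL$ is real analytic.
\end{assumption}

Appendix~\ref{app:ver} verifies this for \eqref{eq:tf} with bounded data.

\begin{assumption}[Interpolation]\label{ass:fit}
The solution of $\dot\theta=-\nabla\cL(\theta)$ from $\theta_0$ converges to a point $\theta_*$ with $\cL(\theta_*)=0$.
\end{assumption}

\begin{assumption}[Finite corpus]\label{ass:fin}
The task is uniform on $(x^a,\mu^a,y^a)$, $1\le a\le N$, and the pairs $(x^a,\mu^a)$ are distinct. Each $\mu^a$ is supported in a finite vocabulary $\Sigma\subset\RR^d$ and is not a point mass. The matrices $zx^\top$, with $z\in\Sigma$ and $x$ in the set $\{x^1,\dots,x^N\}$, are linearly independent over $\mathbb Q$.
\end{assumption}

For $d\ge2$ the last condition holds for almost every embedding of the tokens, even if the $x^a$ belong to $\Sigma$. Indeed, the $(1,2)$ entry of a nontrivial rational combination is a nonzero polynomial in the embedding.

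\section{Conclusion}

When the infinite-context model interpolates, it describes training for a time proportional to the context length. After that time the sampling error of the context selects among the infinite-context minimizers. It drives the model toward efficient estimation when the tasks form a continuum, and toward memorization when they are finite in number.

Three questions remain open here. The first is whether the condition $\eta\le1/n$ is needed at singular minimizers. The second is whether the variance flow of a fully trained deep network reaches the Cram\'er--Rao bound, which we proved only for the value matrices of one attention layer. The third is whether the hypothesis of the full hierarchy holds generically, beyond the neighborhood in Theorem~\ref{thm:hier}(ii).

\appendix

\section{The expansion of the risk: Proof of Theorem~\ref{thm:exp}}

Condition on the task, and let $z^{(1)},\dots,z^{(n)}$ be the tokens. All bounds below are uniform in the task.

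\para{Bias.}
Let $F(\mu)$ have bounded first and second kernels $F_1,F_2$. Put $\nu_i=\frac1n(\sum_{l\le i}\delta_{z^{(l)}}+(n-i)\mu)$. Taylor's formula gives
\[
F(\nu_i)-F(\nu_{i-1})=\frac1n\int F_1(\nu_{i-1})\dd(\delta_{z^{(i)}}-\mu)+O(n^{-2}).
\]
The first term has mean zero. Summing over $i$, we obtain
\begin{equation}\label{eq:bias}
\EE F(\widehat\mu)=F(\mu)+O(\eps).
\end{equation}
Changing one token changes $F(\widehat\mu)$ by $O(\eps)$, so its variance is $O(\eps)$ by the Efron--Stein inequality. These two facts, applied to $\rho$, $D\rho$ and $g$, prove \eqref{eq:mom}.

\para{Hoeffding components.}
Write the orthogonal decomposition $\widehat\rho=\sum_{I\subset\{1,\dots,n\}}h_{|I|}((z^{(i)})_{i\in I})$. Here $h_j(w_1,\dots,w_j)$ is the expectation of the mixed difference of $\widehat\rho$ under the replacements $z^{(i)}\to w_i$, $i\le j$. That mixed difference equals
\begin{equation}\label{eq:mixed}
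n^{-j}\int_{[0,1]^j}\int f_j\Bigl(\theta;x,\widehat\mu+\frac1n\sum_{i\le j}t_i(\delta_{w_i}-\delta_{z^{(i)}})\Bigr)\dd\bigotimes_{i\le j}(\delta_{w_i}-\delta_{z^{(i)}})\dd t .
\end{equation}
The measure inside $f_j$ is within $O(\eps)$, in total variation, of the empirical measure of the other $n-j$ tokens. Replace it by that measure, which is independent of $z^{(1)},\dots,z^{(j)}$. Taking expectations and using \eqref{eq:bias} gives $n^jh_j=\varphi_j+O(\eps)$ for $j\ge1$, and $h_0=\rho+O(\eps)$. Hence $\Phi_j^n:=(n^j\binom nj)^{1/2}h_j$ satisfies $\Phi^n_j=\Phi_j+O(\eps)$. By orthogonality, the components of order $j$ contribute $\eps^j\|\Phi_j^n\|^2$ to $2\cL_n$.

\para{Remainder.}
Fix $r+1$ indices. The sum of the components whose index set contains them is an average of mixed differences of order $r+1$, so it is $O(n^{-r-1})$ by \eqref{eq:mixed}. Every component of order above $r$ occurs for some choice of the indices. Their total squared norm is therefore at most $C\binom n{r+1}n^{-2r-2}\le C\eps^{r+1}$.

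The decomposition commutes with $\theta$-derivatives, and the argument applies to each derivative of $f$. The Leibniz rule and Cauchy--Schwarz complete the proof. \qed

\section{Stability near nested manifolds: Proof of Theorem~\ref{thm:track}}

We work within a small fixed distance $\beta$ of $\Gamma=\vartheta([0,T])$, take $n$ large, and omit the superscript $n$. The constants in the geometric estimates do not depend on $\beta$.

Let $\pi_j$ be the nearest-point projection onto $\cM_j$, and $\Delta_j$ the distance to $\cM_j$. Thus $0=\Delta_{-1}\le\Delta_0\le\dots\le\Delta_{r-1}\le2\beta$. Define
\[
\Pi_{-1}=\mathrm{id},\quad \Pi_j=\pi_j\circ\Pi_{j-1},\quad v_j=\Pi_{j-1}-\Pi_j,\quad
\cD=\sum_{0\le j<r}|v_j|^2,\quad W=\sum_{0\le j<r}\eps^j\Delta_j^2 .
\]
On $\cM_j$, the map $\Pi_j$ is the identity and $D\Pi_j$ is the orthogonal projector $P_j$ onto $T\cM_j$. In particular $|v_j|\le C\Delta_j$. Also $|\nabla U_j|\le C\Delta_j$ and $U_j\le C\Delta_j^2$.

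\begin{lemma}\label{lem:geo}
For small $\beta$ and large $n$,
\begin{align}
|D\Pi_j\nabla U_i|&\le C\Delta_i^2\qquad(i\le j),\label{eq:tan}\\
\langle\nabla\cD,\nabla\cJ_n\rangle&\ge cW-C\eps^{r+1}.\label{eq:coer}
\end{align}
\end{lemma}

\begin{proof}
Let $h=\theta-\pi_i(\theta)$ and let $H$ be the Hessian of $U_i$ at $\pi_i(\theta)$. Then $\nabla U_i(\theta)=Hh+O(|h|^2)$ and $D\Pi_i(\theta)=P_i+O(|h|)$. Since $P_iH=0$, this proves \eqref{eq:tan} for $j=i$. The chain rule gives it for $j>i$.

For \eqref{eq:coer} we bound $a_{ji}=\langle\nabla|v_j|^2,\nabla U_i\rangle$. If $i<j$, then \eqref{eq:tan} gives $|a_{ji}|\le C\beta\Delta_i^2$. If $i>j$, then $|a_{ji}|\le C\Delta_j\Delta_i$, and so $\eps^i|a_{ji}|\le C\sqrt\eps\,W$.

Now let $i=j$, with $h$ and $H$ as above, and put $E=P_{j-1}-P_j$ at $\pi_j(\theta)$. Then
\[
a_{jj}=2\langle Eh,Hh\rangle+O(|h|^3).
\]
Since $P_jh=0$, we have the orthogonal decomposition $h=Eh+h'$ with $h'=(I-P_{j-1})h$. Taylor's formula gives $\theta-\pi_{j-1}(\theta)=h'+O(|h|^2)$, so $|h'|\le\Delta_{j-1}+C\Delta_j^2$. As $H$ is positive definite on the range of $E$,
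\[
a_{jj}\ge c\Delta_j^2-C\Delta_{j-1}^2-C\Delta_j^3 .
\]
Summing the three cases yields $\sum_{i,j}\eps^ia_{ji}\ge(c-C\beta-C\sqrt\eps)W$. Finally,
\[
\eps^r|\langle\nabla\cD,\nabla G\rangle|\le C\eps^r\Delta_{r-1}\le C\eps^{(r+1)/2}\sqrt W,
\]
and Young's inequality gives \eqref{eq:coer}.
\end{proof}

We have $\EE_k|\gamma_k|^2\le C(W+\eps^r+s)$. Put $\omega=\eta+\eps+\eta sn^r$, which tends to zero. Taylor's formula and \eqref{eq:coer} give, for small $\eta$,
\begin{equation}\label{eq:drift}
\EE_k\cD(u_{k+1})\le\cD(u_k)-c\eta W(u_k)+C\eta\eps^r\omega .
\end{equation}
This inequality uses only a uniform $C^1$ bound on $G^n$, and not its convergence.

Discard the event, of vanishing probability, that $u_0$ is outside the $\beta$-neighborhood of $\Gamma$. Let $K=\lceil T/(\eta\eps^r)\rceil$, and let $\sigma$ be the minimum of $K$ and the exit time from that neighborhood. By \eqref{eq:drift}, the process $\cD(u_{k\wedge\sigma})+C\eta\eps^r\omega(K-k\wedge\sigma)$ is a nonnegative supermartingale, and its initial mean tends to zero. The maximal inequality and summation of \eqref{eq:drift} give
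\begin{equation}\label{eq:small}
\max_{k\le\sigma}\cD(u_k)\to0,\qquad \EE\sum_{k<\sigma}\eta W(u_k)\to0 .
\end{equation}
It follows that $\EE\sum_{k<\sigma}\eta^2|\gamma_k|^2\to0$.

Write $\Pi=\Pi_{r-1}$. By \eqref{eq:tan},
\[
\Pi(u_{k+1})-\Pi(u_k)=-\eta\eps^r(D\Pi\nabla G)(u_k)-\eta D\Pi(u_k)(\gamma_k-\EE_k\gamma_k)+O\bigl(\eta W(u_k)+\eta^2|\gamma_k|^2\bigr).
\]
The partial sums of the last two terms tend to zero uniformly up to $\sigma$, by Doob's inequality and \eqref{eq:small}. Also $|u_k-\Pi(u_k)|^2\le r\cD(u_k)$. Let $b$ be the limit of the vector fields $D\Pi\nabla G$ as $n\to\infty$. It is Lipschitz, and on the limiting manifold $\cM_{r-1}$ it is the Riemannian gradient of the limit $G$. We have shown that
\[
\max_{k\le\sigma}\Bigl|u_k-\vartheta(0)+\eta\eps^r\sum_{i<k}b(u_i)\Bigr|\to0 .
\]
The discrete Gr\"onwall inequality gives the first assertion up to time $\sigma$. In particular, the probability of an exit tends to zero. The second assertion then follows from \eqref{eq:small}. \qed

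\section{OGD analysis: Proofs of Theorems~\ref{thm:horizon} and~\ref{thm:flow}}

Both runs in \eqref{eq:ogd} satisfy the noise conditions of Theorem~\ref{thm:track} with $s=0$, because $|g|\le C|\rho|$ and $|\widehat g|\le C|\widehat\rho|$ on compact sets. The case $r=0$ shows that both converge to the gradient flow of $\cL$ on bounded time intervals.

\subsection{Proof of Theorem~\ref{thm:horizon}}

Let $\Delta$ be the distance to $\cM$, and $\pi$ the nearest-point projection near $\theta_*$. By continuity and separability, almost every task has $\rho=0$ on all of $\cM$. Thus $|\rho|\le C\Delta$ on compact sets.

\begin{lemma}\label{lem:local}
Fix a small $\beta>0$, and let $\eta$ and $\eps$ be small. Let $u_k$ be either run, with the convention $\eps=0$ for the infinite-context one, started within $\beta/4$ of $\theta_*$. Let $\sigma$ be its exit time from the $\beta$-ball about $\theta_*$. Then
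\begin{gather}
\EE\bigl[\Delta(u_k)^2\mathbf 1_{k\le\sigma}\bigr]\le e^{-c\eta k}\Delta(u_0)^2+C\eps(\eta+\eps),\label{eq:l1}\\
\PP(\sigma\le k)+\EE\sum_{i<k\wedge\sigma}|\pi(u_{i+1})-\pi(u_i)|\le C\bigl(\Delta(u_0)^2+\eta k\eps\bigr).\label{eq:l2}
\end{gather}
\end{lemma}

\begin{proof}
Use \eqref{eq:drift} with $r=1$ and the decomposition \eqref{eq:G}. Here $\cD=W=\Delta^2$. Iterating gives \eqref{eq:l1}, and summing gives
\begin{equation}\label{eq:l3}
\EE\Delta(u_{k\wedge\sigma})^2+\EE\sum_{i<k\wedge\sigma}\eta\Delta(u_i)^2\le C(\Delta(u_0)^2+\eta k\eps).
\end{equation}
The matrix $D\pi D\rho^\top$ vanishes on $\cM$, so $|D\pi\,\widehat g|\le C(\Delta+\|D\widehat\rho-D\rho\|)|\widehat\rho|$. By \eqref{eq:mom} and Taylor's formula,
\[
\EE_i|\pi(u_{i+1})-\pi(u_i)|\le C\eta(\Delta(u_i)^2+\eps).
\]
With \eqref{eq:l3}, this bounds the sum in \eqref{eq:l2}. If $\sigma\le k$, that sum and $\Delta(u_\sigma)$ add up to at least $\beta/2$. Markov's inequality now bounds $\PP(\sigma\le k)$.
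\end{proof}

In the next three steps, constants may depend on $\delta$.

\para{The infinite-context run.}
Choose a fixed time $t_1$ at which the gradient flow is sufficiently close to $\theta_*$. For small $\eta$, the run follows the flow up to $t_1$ with high probability. From then on apply Lemma~\ref{lem:local} with radius $\beta/8$. By \eqref{eq:l1} and Jensen's inequality, the sum of $\eta\Delta(\theta_k)$ up to the exit time has bounded mean. Hence, with probability at least $1-\delta/4$, the run stays in a fixed compact set, stays within $\beta/8$ of $\theta_*$ after time $t_1$, and satisfies
\[
\sum_{k\ge0}\eta\Delta(\theta_k)\le C_1,\qquad \Delta(\theta_{K_*})\le\eps,\qquad K_*:=\lceil C_2\eta^{-1}\log n\rceil,
\]
for suitable $C_1,C_2\ge1$.

\para{Coupling up to step $K_*$.}
Fix $1\le K\le K_*$, and put $t=\eta K$ and $e_k=\hth_k-\theta_k$. Let $\sigma'$ be the first $k$ at which $\theta_k$ leaves the compact set, or $\sum_{i\le k}\eta\Delta(\theta_i)>C_1$, or $|e_k|>1/\log n$.

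The map $\theta\mapsto\theta-\eta g(\theta)$ has Jacobian $I-\eta D\rho^\top D\rho-\eta\rho\cdot D^2\rho$, whose norm is at most $1+C\eta|\rho|$. So for $k<\sigma'$,
\[
e_{k+1}=\widetilde e_k-\eta(\widehat g_k-g_k)(\hth_k),\qquad
|\widetilde e_k|\le\bigl(1+C\eta(\Delta(\theta_k)+1/\log n)\bigr)|e_k|.
\]
The vector $\widetilde e_k$ is determined by the past and the current task. Use \eqref{eq:mom}, and the bound $C\eps|e_k|\le|e_k|^2/t+C^2t\eps^2$ for the cross term. This gives
\[
\EE_k|e_{k+1}|^2\le(1+\eta b_k)|e_k|^2+C\eta(\eta\eps+t\eps^2),\qquad
b_k=C\bigl(\Delta(\theta_k)+1/\log n\bigr)+1/t .
\]
Since $\sum_{k<K\wedge\sigma'}\eta b_k\le C$, dividing by $\prod(1+\eta b_k)$ and summing yields
\[
\EE|e_{K\wedge\sigma'}|^2\le C(\eta\eps t+\eps^2t^2).
\]
For large $n$, Markov's inequality shows that the third stopping condition is unlikely. This proves \eqref{eq:horizon} at step $K$, with total failure probability at most $\delta/2$.

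\para{After step $K_*$.}
Put $a=\sqrt{\eta\eps\log n}+\eps\log n$. On the good event for $K=K_*$, the two iterates are within $Ca$ of each other and of $\cM$, and within $\beta/4$ of $\theta_*$. Restart Lemma~\ref{lem:local} there for each run. For $k>K_*$, as long as the run has not exited,
\[
|u_k-u_{K_*}|\le\Delta(u_{K_*})+\Delta(u_k)+\sum_{K_*\le i<k}|\pi(u_{i+1})-\pi(u_i)| .
\]
If $\eta k\eps\le1/C$, then \eqref{eq:l1}, \eqref{eq:l2} and Markov's inequality show that, except with probability $\delta/4$ for each run, there is no exit and this is at most $C(a+\eta k\eps)$. Since $\log n\le\eta k$, we obtain \eqref{eq:horizon}. \qed

\subsection{Proof of Theorem~\ref{thm:flow}(i)}

By a diagonal argument, choose a step $k_1$ with $\eta k_1\to\infty$ so slowly that $\eta k_1=o(n)$ and both runs follow the gradient flow of $\cL$ uniformly up to $k_1$. Then $\theta_{k_1},\hth_{k_1}\to\theta_*$. Passing to subsequences, assume $G^n\to G$ in \eqref{eq:G}.

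From step $k_1$, apply Theorem~\ref{thm:track} with $r=1$, $U_0^n=\cL$ and $\cM_0^n=\cM$ near the curve. Since $G=\cR_1$ on $\cM$, the finite-context run converges to $\vartheta$. For the infinite-context run we take $G^n=0$, and the limit is the constant $\theta_*$. The shift by $k_1$ vanishes on the slow scale. The convergence is uniform from step $k_1$ on, so it also gives the last sentence of the theorem.

Finally, iterating \eqref{eq:drift} as in \eqref{eq:l1} shows that $n\Delta(\widehat\Theta(\tau))^2\to0$ for $\tau>0$. Hence $n\cL_n=n\cL+G^n$ converges to $\cR_1(\vartheta(\tau))$ along the run. \qed

\subsection{Proof of Theorem~\ref{thm:flow}(ii)}

We use two classical facts \cite{Loj}. First, by the \L{}ojasiewicz inequality and compactness, there are $\alpha,\ell_0\in(0,1)$ such that
\begin{equation}\label{eq:loj}
|\nabla\cL|\ge c\cL^\alpha\quad\text{on }\mathbb B\cap\{\cL\le\ell_0\}.
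\end{equation}
Second, a compact semianalytic set has a finite partition into smooth manifolds, compatible with a given semianalytic subset, that satisfies Whitney's condition (a). This means that if points of one piece converge to a point of another, and their tangent spaces converge, then the limit contains the tangent space at the limit point.

\begin{lemma}\label{lem:normal}
There is a finite partition of $\cM\cap\mathbb B$ into smooth manifolds with the following property. If $\theta_i\in\mathbb B\setminus\cM$ converges to $\theta\in\cM$, then $|P(\theta)\nabla\cL(\theta_i)|=o(|\nabla\cL(\theta_i)|)$.
\end{lemma}

\begin{proof}
Take an integer $m>1/(1-\alpha)$ and let $F=\cL^{1/m}$. Its graph over $\mathbb B$ is compact and semianalytic. Partition the graph as above, compatibly with $(\cM\cap\mathbb B)\times\{0\}$. By \eqref{eq:loj}, $|\nabla F(\theta_i)|\to\infty$.

Pass to a subsequence along which the points $(\theta_i,F(\theta_i))$ lie in one piece, the tangent spaces of that piece converge, and $\nabla\cL(\theta_i)/|\nabla\cL(\theta_i)|\to w$. These tangent spaces are orthogonal to $(\nabla F(\theta_i),-1)$, whose direction tends to $(w,0)$. By condition (a), $w$ is orthogonal to the piece containing $\theta$. If $\theta$ is regular, use instead the bounds $|D\pi\nabla\cL|\le C\Delta^2$ and $|\nabla\cL|\ge c\Delta$ near $\theta$.
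\end{proof}

\para{Probabilistic estimates.}
Choose $k_1$ and $G$ as in part (i), and count steps from $k_1$. Let $\sigma$ be the minimum of $\lceil Tn/\eta\rceil$ and the first step at which $\cL>\ell_0$ or $|\hth_k-\theta_*|>1+\sqrt{T\cR_1(\theta_*)}$. Discard the unlikely event $\sigma=0$. For $k<\sigma$ we have $\EE_k|\widehat g_k|^2\le C(\cL+\eps)$. By \eqref{eq:loj} and $\eta\le\eps$, we also have $\eta\cL\le C\eps|\nabla\cL|$. Taylor's formula, \eqref{eq:G} and Young's inequality therefore give
\begin{equation}\label{eq:desc}
\EE_k\cL(\hth_{k+1})\le\cL(\hth_k)-\tfrac\eta2|\nabla\cL(\hth_k)|^2+C\eta\eps^2 .
\end{equation}
As in \eqref{eq:small}, it follows that $\max_{k\le\sigma}\cL(\hth_k)\to0$. The martingale part of the iterates has total variance at most $C\eta n\,\EE(\max_{k<\sigma}\cL(\hth_k)+\eps)$, which tends to zero.

Let $k_0$ be the minimum of $\sigma$ and the first step with $\cL\le\eps$. Before $k_0$ we have $|\nabla\cL|\ge c\eps^\alpha$, so the last term in \eqref{eq:desc} can be absorbed. Concavity and \eqref{eq:loj} then give
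\[
\EE_k\cL(\hth_{k+1})^{1-\alpha}\le\cL(\hth_k)^{1-\alpha}-c\eta|\nabla\cL(\hth_k)|\qquad(k<k_0).
\]
Sum this before $k_0$, and sum \eqref{eq:desc} after $k_0$. We obtain
\[
\EE\sum_{k<k_0}\eta|\nabla\cL(\hth_k)|\to0,\qquad
\EE\sum_{k_0\le k<\sigma}\eta|\nabla\cL(\hth_k)|^2\le C\eps .
\]
With $k=\lfloor\tau n/\eta\rfloor$, put $\Theta_n(\tau)=\hth_{k\wedge\sigma}$ and $w_n(\tau)=n\nabla\cL(\hth_k)\mathbf 1_{k_0\le k<\sigma}$. Then, uniformly on $[0,T]$,
\begin{equation}\label{eq:int}
\Theta_n(\tau)=\theta_*-\int_0^{\tau\wedge\eta\eps\sigma}\bigl(\nabla G(\Theta_n)+w_n\bigr)+o(1),\qquad
\cL(\Theta_n)\to0,\qquad \EE\|w_n\|_{L^2}^2\le C .
\end{equation}

\para{Identification of the limit.}
Suppose the distance from $\Theta_n$ to the solution set does not tend to zero in probability. Then we can select a sequence of outcomes along which this distance is bounded below, the two limits in \eqref{eq:int} hold, and $\|w_n\|_{L^2}$ is bounded. Along a subsequence, $w_n\to w$ weakly, $\Theta_n\to\vartheta$ uniformly and $\eta\eps\sigma\to T'$. The curve $\vartheta$ lies in $\cM$, and $\dot\vartheta=-\nabla G(\vartheta)-w$ on $[0,T']$.

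By Lemma~\ref{lem:normal}, $|P(\vartheta)w_n|\le\omega_n|w_n|$, where $0\le\omega_n\le1$ and $\omega_n\to0$ pointwise. Cauchy--Schwarz gives $P(\vartheta)w_n\to0$ in $L^1$, so $P(\vartheta)w=0$. Almost every time is an accumulation point of the times spent in the same piece, so $\dot\vartheta=P(\vartheta)\dot\vartheta$ almost everywhere. Since $G=\cR_1$ on $\cM$, the curve solves \eqref{eq:flow} on $[0,T']$. By \eqref{eq:holder} and \eqref{eq:int}, neither exit condition is met for large $n$. Thus $T'=T$, which is a contradiction.

The same argument applies to the infinite-context run with $G=0$, and then the limit is constant. The remaining assertions follow from \eqref{eq:holder}, which also shows that the shift by $k_1$ is harmless. \qed

\section{Finite corpora: Proofs of Proposition~\ref{prop:jets} and Theorems~\ref{thm:hier} and~\ref{thm:sharp}}

We use the following fact about limit maps \cite{Fal}; see also \cite{LWA}. Suppose a smooth gradient flow has a manifold of local minima on which the Hessian is nondegenerate in normal directions. Then the set of points whose trajectory converges in that manifold is open, and the limit map is $C^1$ on it. The limit map fixes the manifold and is invariant under the flow, so it is a submersion. In particular, preimages of null sets are null.

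\subsection{Proof of Proposition~\ref{prop:jets}}

Up to the labels and a linear isomorphism, $(\Phi_0,\dots,\Phi_r)$ lists the $r$-jets of the maps $\mu\mapsto f(\theta;x^a,\mu)$ at $\mu^a$, along the simplex on $\operatorname{supp}\mu^a$. For each output coordinate these jets form a space of dimension at most $N\binom{|\Sigma|+r-1}r$.

At $\theta^\circ$ the flow is the identity. The derivative of $f$ in the direction $\dot V_h$ is $J^{-1}\dot V_h\Att(A_hx,\mu)$, where $A_h=K_h^\top Q_h$. The rows of $\dot V_h$ act on separate output coordinates. Fix $u$ such that the numbers $\langle u,z\rangle$, $z\in\Sigma$, are distinct. It suffices to show that the jets of $\langle u,\Att(Ax^a,\cdot)\rangle$ span the scalar jet space as $A$ varies. Some choice of heads then makes a maximal minor nonzero, and by analyticity almost every choice does.

If they do not span, there are constant-coefficient differential operators $\mathsf D_a$ along the simplices, not all zero, with
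\[
\sum_a\mathsf D_a\langle u,\Att(Ax^a,\mu)\rangle\big|_{\mu=\mu^a}=0\quad\text{for every }A .
\]
By Assumption~\ref{ass:fin}, choose $A_0$ such that the numbers $z^\top A_0x$ are linearly independent over $\mathbb Q$, and take $A=tA_0$. The functions $e_{x,z}=\exp(tz^\top A_0x)$ of $t$ are algebraically independent. The identity therefore holds for rational functions in indeterminates $e_{x,z}$. Put
\[
Z_a=\sum_z\mu^a(z)e_{x^a,z},\qquad Y_a=\sum_z\mu^a(z)\langle u,z\rangle e_{x^a,z}.
\]
If $\mathsf D_a\ne0$ has order $j$, then its summand is
\[
(-1)^jj!\,\frac{p_aY_a}{Z_a^{j+1}}+\frac{\text{polynomial}}{Z_a^j},
\]
where the principal symbol $p_a$ is a nonzero polynomial in the differences $e_{x^a,z}-e_{x^a,z'}$.

The linear form $Z_a$ does not divide $Y_a$, because $\mu^a$ is not a point mass. It does not divide $p_a$ either: $p_a$ is invariant under translation by the all-ones vector, and the translates of $\{Z_a=0\}$ fill the space. So this summand has a pole along $\{Z_a=0\}$. No other $Z_b$ is proportional to $Z_a$, so the pole cannot cancel. This is a contradiction. \qed

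\subsection{Proof of Theorem~\ref{thm:hier}}

(i) The case $j=0$ is Theorem~\ref{thm:track} with $r=0$. Assume the claim for $j-1$. By a diagonal argument, there is a step $k_j$ with $\eta k_j=o(n^j)$ and $\hth_{k_j}\to\theta^{(j-1)}$. Near $\vartheta_j([0,T])$ define, for $i<j$,
\[
\cM_i^n=\{\Phi_0^n=\dots=\Phi_i^n=0\},\qquad U_i^n=\tfrac12\|\Phi_i^n\|^2,\qquad
G^n=n^j\Bigl(\cL_n-\sum_{i<j}\eps^iU_i^n\Bigr).
\]
By Theorem~\ref{thm:exp} and the implicit function theorem, $\cM_i^n\to\cM_i$, $U_i^n\to\cR_i$ and $G^n\to\cR_j$ smoothly. On $\cM_i$ the Hessian of $\cR_i$ is $D\Phi_i^*D\Phi_i$, whose kernel meets $T\cM_{i-1}$ exactly in $T\cM_i$. Theorem~\ref{thm:track} with $r=j$, started at step $k_j$, gives both limits.

(ii) When $y^a=x^a$, all the $\Phi_j$ vanish at $\theta^\circ$. By Proposition~\ref{prop:jets}, the derivative of $(\Phi_0,\dots,\Phi_r)$ has a right inverse of norm at most $1/c$ on a ball about $\theta^\circ$. This derivative does not depend on the labels. In that ball, the gradient of $\cR_j$ on $\cM_{j-1}$ has norm at least $c\|\Phi_j\|$. Along $\vartheta_j$, as long as $\Phi_j\ne0$,
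\[
\frac{\mathrm d}{\mathrm d\tau}\|\Phi_j\|=-\frac{|\dot\vartheta_j|^2}{\|\Phi_j\|}\le-c|\dot\vartheta_j|\le-c^2\|\Phi_j\| .
\]
So $\Phi_j$ decays exponentially, and $\vartheta_j$ has length at most $\|\Phi_j(\theta^{(j-1)})\|/c$ while it stays in the ball. By induction, the total length of $\vartheta_0,\dots,\vartheta_r$ is at most $C(|\theta_0-\theta^\circ|+\max_a|y^a-x^a|)$. If this is small, no flow leaves the ball, and $\vartheta_j$ converges in $\cM_j$.

The map $\theta_0\mapsto\theta^{(j-1)}$ is a composition of limit maps, hence a submersion into $\cM_{j-1}$. Since $\cM_j$ has positive codimension in $\cM_{j-1}$, we have $\theta^{(j-1)}\notin\cM_j$ for almost every $\theta_0$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $F(\theta)=(f(\theta;x^a,\mu^a))_a$, so that $\cM=F^{-1}(y)$ with $y=(y^a)_a$. By Sard's theorem, almost every $y$ is a regular value. Then $\cM$ is a closed submanifold on which $\nabla^2\cL=DF^\top DF/N$, so all its points are regular. The variance flow is global by \eqref{eq:holder}.

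Let $\mathcal S$ be the set where the analytic map $(F,\cR_1)$ fails to be a submersion. It does not depend on $y$. By Proposition~\ref{prop:jets} with $r=1$, the map $(F,\Phi_1)$ is a submersion on an open set. At some point of that set $\Phi_1\ne0$, and such a point is not in $\mathcal S$. Thus $\mathcal S$ is a proper analytic subset of $\RR^p$, and it is null.

Fubini's theorem in submersion charts of $F$ shows that $\mathcal S\cap\cM$ is null in $\cM$ for almost every $y$. By the property of limit maps, $\theta_*\notin\mathcal S$ for almost every $\theta_0$ satisfying Assumption~\ref{ass:fit}. This says that $P\nabla\cR_1(\theta_*)\ne0$. Hence $\cR_1(\vartheta(\tau))<\cR_1(\theta_*)$ for all $\tau>0$, and Theorem~\ref{thm:flow}(i) gives the two limits. The last assertion follows from Theorem~\ref{thm:hier}(ii) with $r=1$. \qed

\section{Statistical efficiency: Proof of Theorem~\ref{thm:eff}}

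(i) If $\theta\in\cM$, then $f(\theta;x,\mu_t)=\psi(t)$ for all $t$, by continuity and full support. Differentiating in $t$ gives $\int\varphi_1S_t^\top\dd\mu_t=\psi'(t)$. The function $\varphi^{\rm eff}$ satisfies the same equation. So $\varphi_1-\varphi^{\rm eff}$ is orthogonal to the scores, and therefore to $\varphi^{\rm eff}$. Pythagoras' theorem gives the identity.

(ii) Here $\cL$ and $\cR_1$ are nonnegative quadratic functions of the parameters. The set $\cM$ is an affine space, and it contains the point with $V_0=I$ and $V_h=0$ for $h\ge1$. Hence Assumption~\ref{ass:fit} holds, every point of $\cM$ is regular, and $\cR_1(\vartheta(\tau))\to\min_\cM\cR_1$. By (i) and Theorem~\ref{thm:flow}(i), it remains to approximate $\varphi^{\rm eff}$ by influence functions of points of $\cM$ as $H\to\infty$.

Let $\mathcal K$ be the space of $d\times d$ matrices that annihilate every $\nu_i$. For $B_h\in\mathcal K$, take $V_0=I$ and $V_h=B_h\operatorname{diag}(e^{-q_h})$. Then $f(\mu)=\mu+\sum_{h\ge1}B_h\mu/\langle e^{q_h},\mu\rangle$. This parameter lies in $\cM$, and at $\mu_t$,
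\[
\varphi_1(z)=z-\mu_t+\sum_{h=1}^H\frac{B_hz}{\langle e^{q_h},\mu_t\rangle}.
\]
Write $\varphi^{\rm eff}(z)-(z-\mu_t)=B(t)z$. The matrix $B(t)$ is continuous on the closed simplex. The left side is centered and, as in (i), orthogonal to the scores. So $B(t)$ annihilates $\mu_t$ and every $\nu_i-\nu_l$, which means $B(t)\in\mathcal K$.

Almost surely the $q_h$ are dense. The closed span of the functions $t\mapsto1/\langle e^{q_h},\mu_t\rangle$ then contains $1/\langle w,\mu_t\rangle$ for every positive vector $w$. Differentiating in $w$ at the all-ones vector shows that it contains every polynomial in $\mu_t$. By Stone--Weierstrass it contains every continuous function of $t$. Hence $B(t)$ is a uniform limit of sums $\sum_hB_h/\langle e^{q_h},\mu_t\rangle$ with $B_h\in\mathcal K$. \qed

\section{Verification of Assumption~\ref{ass:reg} for transformers}\label{app:ver}

Let $X_s(z)$ be the position at depth $s$ of an input token $z\in B$, so that $f=X_1(x)$. In the Banach space $C(B;\RR^d)$, equations \eqref{eq:cfm} and \eqref{eq:tf} take the form
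\[
\dot X_s(z)=\Psi\Bigl(X_s(z),\int F(X_s(z),X_s(z');\theta(s))\dd\mu(z');\theta(s)\Bigr).
\]
Here $F$ lists the integrands in the softmax numerators and denominators, and is entire. The map $\Psi$ is holomorphic wherever the denominators are nonzero.

Attention returns a convex combination of tokens, and GELU grows linearly. So $\|X_s\|_\infty$ is bounded and the denominators are bounded below, uniformly in $\mu$ and locally uniformly in $\theta$. The right side is therefore bounded and holomorphic in $(X,\mu,\theta)$ on a complex neighborhood of these trajectories of uniform radius, where measures carry the total variation norm. By Picard iteration and Gr\"onwall's inequality, $X_1$ is bounded and holomorphic in $(\mu,\theta)$ on a smaller neighborhood of uniform radius. Cauchy's estimates bound all its derivatives. They also show that $\cL$, and on a finite corpus each $\Phi_j$, is real analytic.

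Finally, the variational equations for the derivatives in $\mu$ are linear, and each direction enters them only through integrals of continuous functions. By induction on $j$, the $j$-th derivative is thus given by integration against the continuous kernel $f_j=D_\mu^jf[\delta_{z_1},\dots,\delta_{z_j}]$. For the Euler scheme, replace the differential equation by a finite recursion. \qed

\end{document}
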